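# Efficient and Envy-Free Random Assignment under Overlapping Matroid Constraints, with $O(\log k/\log\log k)$ Bases per Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random assignment problem, indivisible goods are distributed by lottery to agents who have ordinal preferences. Fujishige, Sano, and Zhan showed that if the available sets of goods are the bases of one matroid, then an ordinally efficient and envy-free solution exists and is realized by a lottery over bases.

In this paper we allow any number of matroid constraints, each good being involved in at most $k$ of them. An efficient and envy-free solution still exists when the constraints are imposed on expected consumption, but it need not be realizable by feasible assignments. We prove that it is always realized by a lottery whose every outcome is covered by $O(\log k/\log\log k)$ bases of each matroid, regardless of the numbers of agents and goods. Earlier methods give $k$ bases, and the new order is best possible for efficient and envy-free solutions. The result extends to polymatroids. It is an existence theorem, and we claim no polynomial running time for the lottery.

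**Keywords:** Random assignment, probabilistic serial mechanism, ordinal efficiency, envy-freeness, matroids, polymatroids, discrepancy

## 1. Introduction

The probabilistic serial mechanism of Bogomolnaia and Moulin [6] works in two stages. It first computes an ordinally efficient and envy-free matrix of probabilities, and then realizes this matrix by a lottery. Budish et al. [7] extended both stages to hierarchies of quotas. Fujishige, Sano, and Zhan [8] extended them to the bases of a matroid, and later to a polymatroid with multi-unit demands [9] and to preferences with ties [10].

In this paper we consider goods that are subject to many matroid or polymatroid constraints at once, with each good involved in at most $k$ constraints. The first stage is known to work under very general constraints [1, 2, 18]. The difficulty is the second stage, since for $k\ge2$ the matrix may not be a convex combination of feasible assignments. We ask how far the outcomes of the lottery must exceed the constraints.

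For capacity constraints, Nguyen, Peivandi, and Vohra [15] showed that $k-1$ extra units suffice. For arbitrary matroids, a theorem of Linhares, Olver, Swamy, and Zenklusen [14] implies that each outcome can be covered by $k$ bases of every matroid. This is the best bound known to us that holds for all matroids and does not depend on the size of the instance. Logarithmic dependence on $k$ is known in related rounding problems with more structure, namely linear packing constraints [12] and sums of positive semidefinite matrices [13].

We prove the following. Throughout, efficiency is taken among all matrices that satisfy the constraints in expectation.

1. Under matroid constraints there is an efficient and envy-free lottery that satisfies all constraints in expectation and whose every outcome is covered by $\min\{k,\,O(\log k/\log\log k)\}$ bases of each matroid (Corollary 4.3). For $k=1$ this is the existence result of [8]. Ties and multi-unit demands are allowed, and Theorem 4.2 gives the version for polymatroids.
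2. There are instances in which every efficient and envy-free solution needs $(1-o(1))\ln k/\ln\ln k$ bases (Theorem 4.8).
3. Suppose that agents may be left unserved, which they like least, and that all positive increments of the rank functions are at least $c>400\ln(3k)$. Then there is an envy-free lottery over *feasible* assignments that is efficient up to a factor $1-20\sqrt{\ln(3k)/c}$ (Corollary 4.4).

The proof builds on two earlier methods. From [14] we take the idea of splitting a matroid into a restriction and a contraction. From the discrepancy algorithm of Guo, Fang, and Lu [11] (see also Bansal [3]) we take the weighted Gram matrix, its diagonal and rank-one corrections, and the second-order analysis of its largest eigenvalue. Their method treats linear constraints with bounded column norms, whereas one matroid may impose exponentially many inequalities on a single variable. Our contribution is to split along a *most violated* set, and to design Chernoff-type weights that do not increase under this splitting.

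Section 2 fixes the model. Section 3 treats the goods as divisible and defines the solution. Section 4 contains the new results on its realization by a lottery, and Section 5 closes with remarks.

## 2. Definitions and Preliminaries

Let $N$ be a finite set of agents and $E$ a finite set of goods. Agent $i$ has a positive integer demand $d(i)$ and a complete and transitive preference $\succsim_i$ on $E$. The sets $U_i(e)=\{e'\in E\mid e'\succsim_i e\}$ are her *upper sets*. For a vector $x$ we write $x(X)=\sum_{e\in X}x(e)$, and for a matrix $P$ we write $P(i,X)=\sum_{e\in X}P(i,e)$.

A *polymatroid* $(V,r)$ consists of a finite set $V$ and a nondecreasing submodular function $r:2^V\to\mathbb R$ with $r(\emptyset)=0$. A matroid is identified with its rank function $r$. Its base polytope $\mathrm B(r)$, the convex hull of the characteristic vectors of its bases, is described by $x(V)=r(V)$ and $x(S)\le r(S)$ for $S\subseteq V$. See [17] for standard facts on matroids.

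The *height* $\mathrm{ht}_r(S)$ is the largest $p$ for which there are $v_1,\dots,v_p\in S$ with
$$0<r(\{v_1\})<r(\{v_1,v_2\})<\cdots<r(\{v_1,\dots,v_p\}). \tag{2.1}$$
If every positive increment $r(S\cup\{v\})-r(S)$ is at least $c$, then $\mathrm{ht}_r\le r/c$. In particular, $\mathrm{ht}_r\le r$ for a matroid.

The constraints on goods form a finite collection of polymatroids $(E_j,\rho_j)$ $(j\in J)$ with $E_j\subseteq E$. Each good belongs to at most $k$ of the sets $E_j$, where $k$ is a positive integer. A good that belongs to none of them is a *null good*, and may stand for receiving nothing. Here are two examples.

**Families of available sets:** The bases of one matroid give $k=1$. An arbitrary family of $n$-element sets is described by the free matroid on $E$, together with a uniform matroid of rank $n-1$ on each excluded $n$-element set.

**Bundles:** Let the goods be bundles of at most $k$ items. For an item $j$ with supply $c_j$, let $E_j$ consist of the bundles containing $j$, and put $\rho_j(X)=c_j$ for nonempty $X\subseteq E_j$.

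We use the following result only for the bound $k$ in Corollary 4.3.

**Proposition 2.1** ([14, Theorem 2])**:** *Let $(V,r_0)$ and $(V_j,r_j)$ $(j\in J)$ be matroids with $V_j\subseteq V$, each element lying in at most $k$ of the sets $V_j$. Let $x\in\mathrm B(r_0)$ satisfy $x(S)\le r_j(S)$ for all $j$ and $S\subseteq V_j$. Then for every $w\in\mathbb R^V$ there is a base $B$ of $(V,r_0)$ with $w(B)\ge\langle w,x\rangle$ such that $|S|\le k\,r_j(S)$ for all $j$ and $S\subseteq B\cap V_j$.*

By the separation theorem, $x$ is then a convex combination of the characteristic vectors of bases with this last property.

For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. The largest eigenvalue $\lambda_{\max}$ is monotone in this order. On entrywise nonnegative matrices it is also monotone in the entries.

## 3. Random Assignment

This section adapts known ideas [1, 5, 8, 18] to our model. Proofs are included for completeness.

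### 3.1. The solution for divisible goods

For an $N\times E$ matrix $P$ let $x_P\in\mathbb R^E$ be its vector of column sums. We call $P$ a *random assignment* if it is nonnegative, has row sums $d(i)$, and satisfies
$$x_P(X)\le\rho_j(X)\qquad(\forall j\in J,\ \forall X\subseteq E_j). \tag{3.1}$$
We assume that a random assignment exists, as it does whenever there is a null good.

An *assignment* is a nonnegative integer matrix with row sums $d(i)$. It is *feasible* if it satisfies (3.1). A lottery over assignments *realizes* $P$ if its expectation is $P$.

Call the numbers $P(i,U_i(e))/d(i)$ $(i\in N,\ e\in E)$ the *values* of $P$. A *serial solution* is a random assignment whose values, sorted in nondecreasing order, form a lexicographically maximum vector. One exists by compactness. This formulation is due to Bogomolnaia [5]. For unit demands, strict preferences, and one matroid on $E$ of rank $|N|$, it gives the solution of [8], by Theorem 3.4 there.

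**Example 1:** Let $N=\{1,2\}$ with unit demands, and let $E=\{a,b,c,d\}$. Put a uniform matroid of rank one on each of $\{a,c\}$, $\{a,d\}$, $\{b,c\}$, and $\{b,d\}$. Then $k=2$, and the available sets are $\{a,b\}$ and $\{c,d\}$. For the preferences $a\succ_1b\succ_1c\succ_1d$ and $c\succ_2d\succ_2a\succ_2b$, the serial solution is
$$P=\begin{pmatrix}1/2&1/2&0&0\\0&0&1/2&1/2\end{pmatrix}.$$
No outcome of a lottery that realizes $P$ is feasible.

### 3.2. Ordinal efficiency and envy-freeness

A random assignment $Q$ *dominates* $P$ if each value of $Q$ is at least the corresponding value of $P$, and one is larger. We call $P$ *ordinally efficient* if no random assignment dominates it. In particular, no lottery over feasible assignments then dominates it. We call $P$ *envy-free* if
$$P(i,U_i(e))/d(i)\ \ge\ P(i',U_i(e))/d(i')\qquad(\forall i,i'\in N,\ \forall e\in E). \tag{3.2}$$

**Theorem 3.1:** *Every serial solution $P$ is ordinally efficient and envy-free.*

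(Proof) A dominating matrix would have a lexicographically greater sorted vector of values. Hence $P$ is efficient.

Suppose that (3.2) fails for $i,i',e$. Put $U=U_i(e)$ and $t=P(i,U)/d(i)$. Since $t<1$, there is a good $g\notin U$ with $P(i,g)>0$. Among the goods of $U$ that $i'$ receives in positive amount, let $g'$ be one that she likes least. Every upper set of $i'$ containing $g'$ has value greater than $t$.

Let $i$ give a small amount of $g$ to $i'$ in return for the same amount of $g'$. Row and column sums are unchanged. Since $g'\succ_i g$, no value of $i$ decreases, and her value at $U$ rises above $t$. A value of $i'$ decreases only if its upper set contains $g'$, and it then stays above $t$.

Thus no value at most $t$ decreases, one of these values increases, and all the others remain above $t$. The sorted vector increases lexicographically, a contradiction. □

## 4. Randomized Mechanism

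We now return to indivisible goods.

### 4.1. Random assignments and nearly feasible lotteries

We allow a separate guarantee for each constraint. For numbers $k_j\ge1$ and $\tau_j>0$ $(j\in J)$ put
$$\alpha_j=\frac{\exp(\tau_j)-1}{\tau_j},\qquad \beta_j=64+\frac{60\ln(3k_j)}{\tau_j}. \tag{4.1}$$
The next theorem replaces the integrality of independent flows used in [8]. It is proved in Section 4.2.

**Theorem 4.1:** *Let $(V,r_0)$ be a matroid, and let $(V_j,r_j)$ $(j\in J)$ be polymatroids with $V_j\subseteq V$ and*
$$\sum_{j:\,v\in V_j}1/k_j\le1\qquad(\forall v\in V). \tag{4.2}$$
*Let $x^0\in\mathrm B(r_0)$ satisfy $x^0(S)\le r_j(S)$ for all $j$ and $S\subseteq V_j$. Then $x^0$ is a convex combination of characteristic vectors of bases $B$ of $(V,r_0)$ such that*
$$|S|\le\alpha_j\,r_j(S)+\beta_j\,\mathrm{ht}_{r_j}(S)\qquad(\forall j\in J,\ \forall S\subseteq B\cap V_j). \tag{4.3}$$

It yields our main theorem, in which $k_j=k$ is always a permissible choice.

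**Theorem 4.2:** *Suppose that $\sum_{j:\,e\in E_j}1/k_j\le1$ for all $e\in E$. Then every random assignment $P$, and in particular every serial solution, is realized by a lottery over assignments $Q$ that satisfy*
$$x_Q(X)\le\alpha_j\,\rho_j(X)+\beta_j\,\mathrm{ht}_{\rho_j}(X)\qquad(\forall j\in J,\ \forall X\subseteq E_j). \tag{4.4}$$

(Proof) Let $V$ consist of the triples $(i,p,e)$ with $i\in N$, $1\le p\le d(i)$, and $e\in E$. Let $(V,r_0)$ be the partition matroid whose bases contain one triple for each pair $(i,p)$. Put $x^0(i,p,e)=P(i,e)/d(i)$.

Let $V_j$ consist of the triples with $e\in E_j$, and let $r_j(S)$ be the value of $\rho_j$ on the set of goods occurring in $S$. Then $(V_j,r_j)$ is a polymatroid, and (3.1) gives $x^0(S)\le r_j(S)$. Apply Theorem 4.1.

Each base $B$ defines an assignment $Q$, where $Q(i,e)$ counts the triples $(i,p,e)\in B$. The resulting lottery realizes $P$. For $S=\{(i,p,e)\in B\mid e\in X\}$ we have $|S|=x_Q(X)$, $r_j(S)\le\rho_j(X)$, and $\mathrm{ht}_{r_j}(S)\le\mathrm{ht}_{\rho_j}(X)$. Hence (4.3) implies (4.4). □

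Our mechanism takes a serial solution and draws an assignment from this lottery. To state its guarantee for matroids, define
$$q(k)=\left\lceil 64+\frac{61\ln(3k)}{\ln(1+\ln(3k))}\right\rceil=O\!\left(\frac{\log k}{\log\log k}\right). \tag{4.5}$$

**Corollary 4.3:** *Suppose that all $(E_j,\rho_j)$ are matroids. Then there is an ordinally efficient and envy-free random assignment, realized by a lottery with the following property. In every outcome and for every $j$, the assigned goods in $E_j$, counted with multiplicity, are covered by $\min\{k,q(k)\}$ bases of $(E_j,\rho_j)$.*

*For any numbers $k_j$ as in Theorem 4.2, there is also such a lottery with $q(k_j)$ bases for each $j$.*

(Proof) Take a serial solution and apply Theorem 4.2 with $\tau_j=\ln(1+\ln(3k_j))$. Then $\alpha_j+\beta_j\le q(k_j)$, so that $x_Q(X)\le q(k_j)\rho_j(X)$ for all $X\subseteq E_j$. Edmonds' matroid partition theorem [17], with repeated goods regarded as parallel elements, gives the covering by $q(k_j)$ bases.

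Taking $k_j=k$ gives the bound $q(k)$. Using Proposition 2.1 instead of Theorem 4.1 gives the bound $k$. □

When supplies are large, a small reserve makes every outcome feasible.

**Corollary 4.4:** *Suppose that there is a null good that every agent ranks last, and that all positive increments of the functions $\rho_j$ are at least $c>400\ln(3k)$. Put $\varepsilon=20\sqrt{\ln(3k)/c}$. Then some envy-free random assignment $P$ is realized by a lottery over feasible assignments and is approximately efficient in the following sense. No random assignment $R$ satisfies*
$$(1-\varepsilon)R(i,U)\ge P(i,U)$$
*for all agents $i$ and all their upper sets $U\ne E$, with at least one strict inequality.*

(Proof) Note that $\varepsilon<1$. Let $P$ be a serial solution for the functions $(1-\varepsilon)\rho_j$. It is envy-free by Theorem 3.1. Apply Theorem 4.2 to these functions with $k_j=k$ and $\tau_j=0.4\varepsilon$. Since $\alpha_j\le1+\tau_j$ and $\ln(3k)\ge1$, we have
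$$\alpha_j-1+\beta_j/c\le0.4\varepsilon+0.16\varepsilon+0.375\varepsilon\le\varepsilon .$$
Scaling does not change heights, and $\alpha_j\ge1$. Hence every outcome satisfies
$$x_Q(X)\le\big(\alpha_j(1-\varepsilon)+\beta_j/c\big)\rho_j(X)\le\rho_j(X).$$

If $R$ were as in the statement, we could complete the rows of $(1-\varepsilon)R$ with the null good. This would give a random assignment for the scaled functions that dominates $P$, contrary to Theorem 3.1. □

### 4.2. Existence of the probability distribution

We prove Theorem 4.1 by constructing a compact set $\Omega\subseteq\mathrm B(r_0)$ that contains $x^0$. Its integral points will satisfy (4.3), and each of its other points will be the midpoint of two distinct points of $\Omega$. We write $x_v$ for $x(v)$.

For $j\in J$ and $t\in[0,1]$ define
$$\varphi_j(t)=\frac{\ln\big(1+(\exp(\tau_j)-1)t\big)}{\tau_j},\qquad \theta_j=\frac{\tau_j}{20},\qquad \gamma_j=\frac1{256k_j^2(1+32\theta_jk_j)} .$$
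The function $\varphi_j$ comes from the Chernoff estimator of randomized rounding [16]. It satisfies
$$\varphi_j(0)=0,\quad\varphi_j(1)=1,\quad\varphi_j'>0,\quad\varphi_j''=-\tau_j(\varphi_j')^2,\quad\varphi_j(t)\le\alpha_jt. \tag{4.6}$$
Also put $G(s)=\exp(s)-s$ for $s\in\mathbb R$. This function has minimum $G(0)=1$, increases on $[0,\infty)$, and satisfies $G(s)>\exp(s)/2$.

A *state* consists of

- a set $F\subseteq V$ of *free* elements,
- a vector $z\in\{0,1\}^V$ that equals one on $F$, and
- for each $j\in J$, an ordered partition of $V_j$ into nonempty *blocks*.

Blocks with different indices $j$ are regarded as distinct. In a formula about a block we omit its index $j$ from $r_j,k_j,\varphi_j$, and the other parameters.

For a block $T$, let $T^-$ be the union of the blocks that precede it. For $S\subseteq T$ and $x\in[0,1]^V$ define
$$\sigma_T(S)=\alpha\big(r(T^-\cup S)-r(T^-)\big),\qquad \delta_T(x)=\max_{S\subseteq T}\Big\{\sum_{v\in S}\varphi(x_v)-\sigma_T(S)\Big\}. \tag{4.7}$$
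The *excess* $\delta_T$ is nonnegative, continuous, and nondecreasing in $x$.

Put $b_T=|T\cap F|$, and let $a_T\in\mathbb R^F$ be the characteristic vector of $T\cap F$. As is usual in discrepancy theory [4, 11], we classify constraints by size. The block $T$ is *small* if $b_T<32$, *large* if $b_T>32k$, and *medium* otherwise. A medium block has the weight
$$w_T(x)=\gamma\Big(G\big(\theta\,\delta_T(x)\big)+\theta\sum_{v\in T\cap F}\varphi(x_v)\Big). \tag{4.8}$$
Following [11], define the $F\times F$ matrices
$$Z=\frac{\mathbf 1\mathbf 1^{\top}}{8|V|}+\sum_{T\text{ large}}\frac{\mathrm{diag}(a_T)}{8k},\qquad W(x)=Z+\sum_{T\text{ medium}}w_T(x)\,a_Ta_T^{\top}. \tag{4.9}$$
By (4.2) we have $0\preceq Z\preceq\frac14I$.

A state is *admissible* for $x\in\mathrm B(r_0)$ if $x$ agrees with $z$ outside $F$ and the following hold.

- **(A1)** $\sigma_T(\{v\})>0$ for every block $T$ and every $v\in T$ with $z_v=1$.
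- **(A2)** $\delta_T(z)\le\beta$ for every small block $T$.
- **(A3)** $\delta_T(x)=0$ for every large block $T$.
- **(A4)** $\lambda_{\max}(W(x))\le1$, or $F=\emptyset$.

Let $\Omega$ be the set of points of $\mathrm B(r_0)$ that have an admissible state. There are finitely many states, and each is admissible for a closed set of points. Hence $\Omega$ is compact.

**Lemma 4.5:** *Consider a state and a point $x\in\mathrm B(r_0)$ that agrees with $z$ outside $F$.*

*(i) If $T$ is small, then $\delta_T(z)\le\delta_T(x)+32$.*

*(ii) If $T$ is medium and $\delta_T(x)=0$, then $w_T(x)a_Ta_T^\top\preceq\mathrm{diag}(a_T)/(8k)$.*

*(iii) If the state is admissible for $x$ and $T$ is not small, then $\delta_T(x)\le\beta-32$.*

*Moreover, $x^0\in\Omega$.*

(Proof) Part (i) holds because $x$ and $z$ differ on fewer than $32$ elements of $T$, and $0\le\varphi\le1$.

In (ii) we have $w_T(x)\le\gamma(1+32\theta k)=1/(256k^2)$. Also $a_Ta_T^\top\preceq b_T\,\mathrm{diag}(a_T)$ and $b_T\le32k$, which gives the claim.

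Part (iii) is immediate for large blocks. For a medium block, (A4) gives $32w_T(x)\le b_Tw_T(x)\le1$. Hence
$$\exp(\theta\delta_T(x))\le\frac{2w_T(x)}{\gamma}\le16k^2(1+32\theta k)\le(3k)^3\exp(32\theta).$$
Therefore $\delta_T(x)\le32+60\ln(3k)/\tau=\beta-32$.

For $x^0$, let $F$ be its set of fractional coordinates, let $z=\lceil x^0\rceil$, and let each nonempty $V_j$ be a single block. All excesses vanish at $x^0$ because $\varphi(t)\le\alpha t$. This gives (A3), and (i) gives (A2). By (ii) and (4.2) we have $W(x^0)\preceq\frac14I$, which gives (A4). Finally, (A1) follows from $r(\{v\})\ge x^0_v$. □

For $x\in\Omega$, call an admissible state *reduced* if $|F|$ is minimum and, subject to this, the number of blocks is maximum.

**Lemma 4.6:** *A reduced state for $x\in\Omega$ has the following properties.*

*(i) $0<x_v<1$ for all $v\in F$.*

*(ii) If $T$ is not small, then no set other than $\emptyset$ and $T$ attains the maximum in (4.7).*

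(Proof) If (i) fails at $v$, remove $v$ from $F$ and put $z_v=x_v$. This preserves (A1).

Suppose that (i) holds and that (ii) fails for a block $T$ with a maximizer $S$. Replace $T$ by the two blocks $S$ and $T\setminus S$, in this order. The functions $\sigma$ of the other blocks do not change. Since $\sigma_S$ is a restriction of $\sigma_T$, we have $\delta_S(x)=\delta_T(x)$. For $Y\subseteq T\setminus S$, the choice of $S$ gives
$$\sum_{v\in Y}\varphi(x_v)\le\sigma_T(S\cup Y)-\sigma_T(S)=\sigma_{T\setminus S}(Y). \tag{4.10}$$
Thus $\delta_{T\setminus S}(x)=0$. By (i), $z_v=1$ implies $x_v>0$. So (4.10) with $Y=\{v\}$ shows that (A1) is preserved.

In either case let $F'$ be the new free set. Every new block $T'$ lies in an old block $T$ with the same index, and
$$T'\cap F'\subseteq T\cap F,\qquad\delta_{T'}(x)\le\delta_T(x). \tag{4.11}$$
We verify (A2)–(A4) for the new state, which contradicts the choice of the old one.

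Let $T'$ be small. If $T$ was small, then $T'=T$ and $z$ has not increased, so (A2) persists. Otherwise (A2) follows from (4.11) and parts (i) and (iii) of Lemma 4.5. If $T'$ is large, then so was $T$, and (A3) follows from (4.11).

For (A4), assume $F'\neq\emptyset$ and let $W'$ be the new matrix. For each medium $T'$ that lies in a large $T$, replace its term in $W'$ by $\mathrm{diag}(a_{T'})/(8k)$, and call the result $W''$. Lemma 4.5(ii) gives $W'\preceq W''$.

The new blocks inside an old block are disjoint. If both $T'$ and $T$ are medium, then $w_{T'}(x)\le w_T(x)$ by (4.8) and (4.11). Hence $W''$ is nonnegative and is entrywise at most the principal submatrix of $W(x)$ on $F'$. It follows that $\lambda_{\max}(W')\le\lambda_{\max}(W'')\le1$. □

**Lemma 4.7:** *If $x\in\Omega$ is not integral, then there is a vector $h\neq0$ such that $x+th\in\Omega$ for all sufficiently small $|t|$.*

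(Proof) Fix a reduced state and put $f=|F|\ge1$. We seek $h\in\mathbb R^F$, extended by zero, for which this state remains admissible. Conditions (A1) and (A2) do not involve $x$. We shall secure the other requirements by imposing fewer than $f$ homogeneous linear equations on $h$.

*Step 1: The base polytope.* The sets $S$ with $x(S)=r_0(S)$ are closed under union and intersection. Their characteristic vectors are spanned by those of a maximal chain of such sets from $\emptyset$ to $V$.

For each difference $D$ of consecutive members of the chain, $x(D)$ is an integer. By Lemma 4.6(i), $D$ contains either no free element or at least two. We impose $h(D)=0$ for all these differences. These are at most $f/2$ nontrivial equations, and they give $x+th\in\mathrm B(r_0)$ for small $|t|$.

*Step 2: Large blocks.* For a block $T$ that is not small, put
$$s_T(t)=\sum_{v\in T\cap F}\big(\varphi(x_v+th_v)-\varphi(x_v)\big),$$
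$$\ell_T=\sum_{v\in T\cap F}\varphi'(x_v)h_v,\qquad m_T=\sum_{v\in T\cap F}\varphi'(x_v)^2h_v^2 .$$
By (4.6), $s_T'(0)=\ell_T$ and $s_T''(0)=-20\theta m_T$. By Lemma 4.6(ii) and continuity, the maximum in (4.7) at $x+th$ is attained at $\emptyset$ or $T$ when $|t|$ is small. Hence
$$\delta_T(x+th)\le\max\{0,\ \delta_T(x)+s_T(t)\}. \tag{4.12}$$

We impose $\ell_T=0$ for every large block. Concavity then gives $s_T(t)\le0$, so (A3) persists. By (4.2), the number of large blocks is at most $\sum_Tb_T/(32k)\le f/32$.

If $\lambda_{\max}(W(x))<1$, then (A4) persists by continuity and we are done. Assume from now on that $\lambda_{\max}(W(x))=1$.

*Step 3: Smooth upper bounds for the weights.* In the rest of the proof $T$ ranges over medium blocks. Write $w_T=w_T(x)$ and $\delta_T=\delta_T(x)$, and put $\eta_T=\gamma\exp(\theta\delta_T)/w_T$. Then $0<\eta_T<2$.

By (4.12) and the properties of $G$, we have $G(\theta\delta_T(x+th))\le G(\theta\delta_T+\theta s_T(t))$. The second term inside the parentheses of (4.8) changes by exactly $\theta s_T(t)$, which cancels the change in the linear part of $G$. Therefore
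$$w_T(x+th)\le\tilde w_T(t):=w_T+\eta_Tw_T\big(\exp(\theta s_T(t))-1\big).$$
The function $\tilde w_T$ is smooth, with $\tilde w_T(0)=w_T$ and
$$\tilde w_T'(0)=\eta_Tw_T\theta\ell_T,\qquad\tilde w_T''(0)=\eta_Tw_T\theta^2(\ell_T^2-20m_T). \tag{4.13}$$
Put $\tilde W(t)=Z+\sum_T\tilde w_T(t)a_Ta_T^\top$ and $\lambda(t)=\lambda_{\max}(\tilde W(t))$. Entrywise monotonicity gives $\lambda_{\max}(W(x+th))\le\lambda(t)$. So it suffices to obtain $\lambda(t)\le1$ near $t=0$.

*Step 4: The largest eigenvalue.* Let $u_1,\dots,u_f$ be orthonormal eigenvectors of $W=W(x)$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_f$. All entries of $W$ are positive. By the Perron–Frobenius theorem, $\lambda_1$ is simple and we may take $u_1>0$. Thus $\lambda(t)$ is smooth near zero. With $g=\tilde W'(0)u_1$, the perturbation formulas for a simple eigenvalue read
$$\lambda'(0)=\langle u_1,g\rangle,\qquad\lambda''(0)=u_1^\top\tilde W''(0)u_1+2\sum_{p\ge2}\frac{\langle u_p,g\rangle^2}{1-\lambda_p}. \tag{4.14}$$

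The vector $g$ is linear in $h$. We impose $\langle u_p,g\rangle=0$ whenever $\lambda_p>1/2$. In particular, $\lambda'(0)=0$.

To count these equations, let $A$ be the matrix with rows $\sqrt{w_T}\,a_T^\top$, so that $W=Z+A^\top A$. Since $b_T\ge32$,
$$\mathrm{tr}(A^\top A)=\sum_Tw_Tb_T\le\frac1{32}\sum_Tw_Tb_T^2\le\frac{\mathbf 1^\top W\mathbf 1}{32}\le\frac f{32}.$$
Hence $A^\top A$ has at most $f/8$ eigenvalues above $1/4$. As $Z\preceq\frac14I$, the matrix $W$ has at most $f/8$ eigenvalues above $1/2$.

Put $y_T=w_T\langle a_T,u_1\rangle^2>0$ and $\xi_T=\eta_T\theta\ell_T\sqrt{y_T}$. By (4.13), $g=A^\top\xi$. Since $g$ lies in the span of the eigenvectors with $\lambda_p\le1/2$,
$$\|g\|^2=\langle\xi,Ag\rangle\le\|\xi\|\sqrt{g^\top Wg}\le\|\xi\|\,\|g\|/\sqrt2 .$$
The last term of (4.14) is therefore at most $4\|g\|^2\le2\|\xi\|^2$. Using (4.13) again, we obtain
$$\lambda''(0)\le\sum_Ty_T\eta_T\theta^2\big((1+2\eta_T)\ell_T^2-20m_T\big). \tag{4.15}$$

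*Step 5: Negative curvature.* Let $H$ be the positive semidefinite matrix defined by
$$h^\top Hh=\sum_Ty_T\eta_T\theta^2(1+2\eta_T)\ell_T^2 ,$$
and let $\Delta$ be its diagonal part. Then $h^\top\Delta h$ is the same sum with $m_T$ in place of $\ell_T^2$.

A row of $H$ with zero diagonal entry vanishes. On the remaining coordinates, $\Delta^{-1/2}H\Delta^{-1/2}$ has trace at most $f$, so it has at most $f/4$ eigenvalues above $4$. We require $\Delta^{1/2}h$ to be orthogonal to their eigenvectors. Then $h^\top Hh\le4h^\top\Delta h$, and (4.15) gives
$$\lambda''(0)\le8\sum_Ty_T\eta_T\theta^2(\eta_T-2)m_T . \tag{4.16}$$

Altogether we have imposed at most
$$\Big(\frac12+\frac1{32}+\frac18+\frac14\Big)f=\frac{29}{32}f<f$$
equations, so there is a solution $h\ne0$. If some $m_T$ is positive, then $\lambda'(0)=0$ and $\lambda''(0)<0$. Otherwise $h$ vanishes on every medium block, and $\lambda(t)$ is constant. In both cases $\lambda(t)\le1$ for small $|t|$. □

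(Proof of Theorem 4.1) Since $\Omega$ is compact, its convex hull is the convex hull of its extreme points, and these belong to $\Omega$. By Lemma 4.7 they are integral. By Lemma 4.5, $x^0$ is thus a convex combination of characteristic vectors $\chi_B\in\Omega$ of bases $B$.

Take a reduced state for such a vector. By Lemma 4.6(i) we have $F=\emptyset$, so $z=\chi_B$ and all blocks are small. Let $S\subseteq B\cap V_j$, and let $T_1,\dots,T_p$ be the blocks of $V_j$ that meet $S$, in their order. Put $S_\nu=S\cap(T_1\cup\dots\cup T_\nu)$ and $S_0=\emptyset$. By (A2) and submodularity,
$$|S\cap T_\nu|\le\sigma_{T_\nu}(S\cap T_\nu)+\beta_j\le\alpha_j\big(r_j(S_\nu)-r_j(S_{\nu-1})\big)+\beta_j .$$
Summing gives $|S|\le\alpha_jr_j(S)+\beta_jp$.

Choose $v_\nu\in S\cap T_\nu$ for each $\nu$. By (A1) and submodularity, $v_1,\dots,v_p$ satisfy (2.1). Hence $p\le\mathrm{ht}_{r_j}(S)$, which proves (4.3). □

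### 4.3. A matching lower bound

The order of $q(k)$ cannot be reduced, even by choosing another efficient and envy-free solution.

**Theorem 4.8:** *For every integer $s\ge2$ there is an instance with unit demands, strict preferences, a null good, and matroid constraints with $k\le(3s)^s$, which has the following property. Every lottery that realizes an ordinally efficient and envy-free random assignment has an outcome that needs at least $s$ bases of some matroid.*

*Consequently, no bound smaller than $(1-o(1))\ln k/\ln\ln k$ is possible in Corollary 4.3.*

(Proof) Take agents $1,\dots,s^2$, real goods $e_1,\dots,e_{s^2}$, and a null good. Agent $i$ has any strict preference with $e_i$ first and the null good last. Put a uniform matroid of rank one on every set of $s$ real goods. Then $k\le\binom{s^2}{s}\le(3s)^s$.

Let $P$ be efficient and envy-free. The real goods form an upper set for every agent. By envy-freeness, all agents receive a real good with the same probability $t$. We claim that $t\ge1/s$.

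Suppose that $t<1/s$. Call a set $X$ of $s$ real goods *tight* if $x_P(X)=1$. Every agent receives the null good with positive probability. By efficiency, every real good must therefore lie in a tight set.

Let $\mu$ be the $s$th largest value of $x_P$ on the real goods. A tight set consists of goods with the $s$ largest values, so $x_P(e)\ge\mu$ for every real good $e$. These values sum to $s^2t$, and hence $\mu\le t$.

Since a tight set exists, some real good $e$ has $x_P(e)\ge1/s>t\ge\mu$. As $x_P(e)>\mu$, this good belongs to every tight set. As $x_P(e)>t$, at least two agents receive it with positive probability. One of them, say $i$, has $e_i\ne e$.

Move a small amount from $P(i,e)$ to $P(i,e_i)$. The sum over a tight set does not increase, so the result is a random assignment. It dominates $P$, a contradiction.

Thus the expected number of agents who receive real goods is $s^2t\ge s$. In some outcome at least $s$ agents do so. The goods of $s$ such agents lie in the ground set of a single rank-one matroid, and covering them takes $s$ bases. The last assertion follows by choosing the largest $s$ with $(3s)^s\le k$. □

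## 5. Concluding Remarks

With one matroid, an efficient and envy-free lottery uses a single base in each outcome [8]. When each good is involved in at most $k$ matroids, the number of bases needed in the worst case is $\Theta(\log k/\log\log k)$.

The results have three limitations. First, the constants are not optimized: $q(k)<k$ for all $k\ge300$, but the bound obtained from [14] is better for small $k$. Second, Theorem 4.8 concerns efficiency among all matrices satisfying (3.1), and says nothing about the weaker notion of efficiency among lotteries over feasible assignments. Third, the lottery of [8] is computed in strongly polynomial time, while our proof gives no bound on the number of steps. A polynomial-time version of Theorem 4.1 and the exact leading constant in Corollary 4.3 remain open.
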